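# Generic Noise Levels Replace Faithfulness in Discrete Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faithfulness is usually defended on the grounds that it holds for almost all probability tables. This defence does not cover structured mechanisms such as xor, which can violate it at every noise level. We show that for discrete variables no assumption on the mechanisms is needed. Fix arbitrary mechanisms, and let each node be overwritten by uniform noise at its own rate. For almost all rates, the interactions that make up the mechanisms are identifiable, and the true causal order satisfies a condition that we call interaction faithfulness. For bounded in-degree, we give a polynomial-time algorithm that is sound and complete for this condition. On generic tables it yields exactly the Markov equivalence class. For binary networks with any prescribed pattern of interactions and generic coefficients, we characterize the remaining ambiguity by three local moves. Finally, if the rates are random, polynomial time and polynomially many samples suffice to learn a network of the same in-degree that is close to the truth and contains only true interactions.

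## 1 INTRODUCTION

We study the recovery of a causal graph $G$ from the observational distribution $P$. The causal Markov condition turns separations in $G$ into independencies in $P$, and most algorithms also assume the converse, faithfulness (Spirtes et al., 2000). Its standard justification is that unfaithful probability tables form a null set (Meek, 1995).

That argument treats every entry of every table as a free parameter. It says nothing about a system built from logical gates, symmetric responses or context-specific mechanisms, since all such systems lie in a null set. A noisy xor of two fair coins, for example, is unfaithful whatever the noise level. Marx, Gretton and Mooij (2021) introduced 2-adjacency faithfulness to accommodate such triples. They derived a sound orientation rule and a Markov blanket algorithm, and left open how to discover the whole graph. Later work, reviewed in Section 3.3, treats larger interactions, again by postulating a substitute for faithfulness.

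We take a different route, suggested by the examples of Marx et al., in which a gate is followed by a biased coin. We let the gates be arbitrary and ask only that the biases of the coins, one number per node, be generic. This keeps the xor-type violations intact, and yet it is enough for efficient causal discovery.

Section 2 fixes the model, and Section 3 describes violations that survive generic noise. In Section 4, we define *interaction faithfulness* and prove that it holds for all mechanisms at almost all noise levels (Theorem 1). We also show that the true order minimizes the number of interactions but not always the number of edges, which refutes a conjecture of Marx et al. Section 5 gives a sound and complete polynomial-time algorithm (Theorem 2) and determines the ambiguity it leaves (Theorems 3 and 4). In Section 6, we prove a polynomial sample bound that requires no lower bound on the strength of any dependence (Theorem 5).

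## 2 DAGS AND INTERACTIONS

### 2.1 Causal Graphs and Noise

Let $G$ be a DAG on a set $V$ of $n$ nodes, with in-degree at most $d$. We write $\mathrm{Pa}(v)$ for the parents of $v$, $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup v$ for its family, and $\mathrm{An}(U)$ for the ancestors of $U$, including $U$. We omit braces around singletons. The variable $X_v$ takes $q_v$ values, where $2\le q_v\le q$. There are no hidden variables and there is no selection. In complexity bounds, $d$ and $q$ are constants.

Each node has a *mechanism* $F_v(x_v\mid x_{\mathrm{Pa}(v)})$. This is an arbitrary conditional distribution, possibly deterministic. We delete any parent on which $F_v$ does not depend. With probability $t_v$ the node follows its mechanism, and otherwise it is drawn uniformly. With $g_v=q_vF_v-1$, the resulting law $P_t$ has density

$$p(x)=\prod_{v\in V}\bigl(1+t_v\,g_v(x)\bigr)$$

with respect to the uniform distribution. For a binary node, this is an xor of the output with a coin of bias $(1-t_v)/2$. Every strictly positive Bayesian network equals $P_t$ for suitable mechanisms and some $t\in(0,1)^V$. The learner knows neither the mechanisms nor $t$.

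### 2.2 Independence and Interaction

Let $E_u$ average a function uniformly over $x_u$. Every function has the ANOVA decomposition $f=\sum_{A\subseteq V}f^A$, where

$$f^A=\prod_{u\in A}(1-E_u)\prod_{u\notin A}E_u\,f .$$

Applying $E_u$ deletes exactly the components with $u\in A$. We code binary variables by $\pm1$, in which case $f^A$ is a multiple of the monomial $\chi_A=\prod_{u\in A}x_u$.

Let $P$ be strictly positive, with marginal densities $p_T$. For $u\in T$, put

$$k_{u,T}=q_u\,P(x_u\mid x_{T\setminus u})=p_T/p_{T\setminus u}.$$

Since $E_uk_{u,T}=1$, we have $k_{u,T}=1+\sum_{u\in A\subseteq T}k_{u,T}^A$.

**Definition 1 (Test).** A *test* is a tuple $(u,A,T)$ with $u\in A\subseteq T$. Its value is $D(u,A,T)=\|k^A_{u,T}\|_\infty$, and it *vanishes* if this value is zero. It is *small* if $|T|\le L:=2d+1$.

Tests refine conditional independence. For disjoint $u,B,C$, we have $u\perp B\mid C$ if and only if $(u,A,u\cup B\cup C)$ vanishes for every $A$ that meets $B$.

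For an order $\pi$ of $V$, let $\Pi(v)$ be the prefix that ends in $v$. The *interactions* of $\pi$ are

$$\mathcal A_\pi=\{A\ne\emptyset: D(v,A,\Pi(v))>0,\text{ where $v$ is the last node of }A\}.$$

The DAG $G_\pi$ has an edge into the last node of each $A\in\mathcal A_\pi$ from each other node of $A$. It is the usual minimal Markov DAG for $\pi$, and its families satisfy

$$k_{v,T}=k_{v,\Pi(v)}\qquad\text{whenever }\mathrm{Fa}(v)\subseteq T\subseteq\Pi(v).\tag{1}$$

If $P=P_t$ with $t\in(0,1)^V$ and $\pi$ is a topological order of $G$, then $k_{v,\Pi(v)}=1+t_vg_v$. Hence $G_\pi=G$, and $\mathcal A_\pi$ is the set of *true interactions*

$$\mathcal A^*=\{A: g_v^A\neq0\text{ for some }v\}.$$

## 3 VIOLATIONS THAT SURVIVE NOISE

### 3.1 Xor-Type Relations

**Example 1.** Let $X$ and $Z$ be fair signs, and let $Y$ be a noisy copy of $XZ$. The three variables are pairwise independent at every noise level. The only true interaction is $\{X,Y,Z\}$. If $X$ is biased, then $\{X\}$ is a second interaction, and $X$ is still independent of its child.

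Parities with more inputs behave in the same way. Generic noise therefore restores neither faithfulness nor 2-adjacency faithfulness.

### 3.2 Cancelling Paths

Consider the triangle with edges $X\to Z\to Y$ and $X\to Y$. If the conditional means are linear, the two paths cancel for at most one value of $t_Z$. Other cancellations persist.

**Example 2.** Let $X,N_1,N_2$ be independent signs with means $a,b,c\in(0,1)$. Put $Z=XN_1$ and $Y=XZN_2$. Then $Y=N_1N_2$ is independent of $X$. The other two covariances are $b(1-a^2)$ and $ac(1-b^2)$. Each pair is dependent given the third variable, because the density $(1+ax)(1+bxz)(1+cxyz)$ has a three-way log-linear term. So at every noise level, $P$ is faithful to the wrong graph $X\to Z\leftarrow Y$.

Independence tests cannot detect this violation (Zhang and Spirtes, 2008). We will see that for almost all $a,b,c$ our algorithm returns the true triangle and nothing else.

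### 3.3 Weaker Assumptions and Related Work

Following Marx et al. (2021), Lee et al. (2026) recover Markov blankets under a $k$-order version of faithfulness. Ramazi and Kalantari (2026) give a PC-style algorithm under minimal-dependence faithfulness and a matching orientation condition. Hourican et al. (2026) find the minimal 2-adjacency faithful graphs by searching over variable orders. They also observe that, under a strict reading of that assumption, an xor with one biased parent admits no graph. Frugality (Forster et al., 2018; Raskutti and Uhler, 2018) selects the Markov DAGs with the fewest edges. Finding a Markov DAG with the fewest parameters is NP-hard for general distributions (Chickering et al., 2004).

Other results restrict the mechanisms or change the goal. Inazumi et al. (2011) identify deterministic Boolean gates with xor noise when all noise terms, including those at the roots, are biased. Klimova et al. (2015) and Enouen et al. (2025) study hierarchical hypergraphs of log-linear interactions, and the latter describe equivalence classes of directed hypergraphs. Our interactions are additive and need not be hierarchical, which is what lets them describe xor. Abbeel et al. (2006) learn factor graphs in polynomial time without faithfulness, but they bound the total degree and do not return a DAG. To our knowledge, no earlier polynomial-time guarantee for discrete causal discovery covers all mechanisms.

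Several ideas below have precedents. Asking that independencies persist when parameters change is the stability of Pearl (2009), and Lemeire (2016) studies which violations require coordination between mechanisms. Condition (ii) of Definition 3 adapts the ordered downward stability of Sadeghi (2017) to interactions. Sadeghi and Soo (2022) combine downward stability with upward stability, which xor violates. Recursive removal of variables is used by Mokhtarian et al. (2024). Theorem 4 extends the covered edge reversals of Chickering (1995). Theorem 5 is a smoothed analysis in the sense of Spielman and Teng (2004). Kalai et al. (2009) smooth a learning problem by biasing its inputs, whereas our perturbation leaves fair coins fair.

## 4 INTERACTION FAITHFULNESS

We first extend the associations of Marx et al. to sets of any size.

**Definition 2 (Association).** A nonempty set $A$ with $|A|\le d+1$ is an *association* if no small test $(u,A,T)$ vanishes.

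**Definition 3 (Interaction Faithfulness).** A strictly positive $P$ is *interaction faithful* to an order $\pi$ if $G_\pi$ has in-degree at most $d$ and the following conditions hold.

- (i) Every $A\in\mathcal A_\pi$ is an association.
- (ii) If a small test $(u,A,T)$ vanishes and the last node $w$ of $T$ is not in $A$, then $(u,A,T\setminus w)$ vanishes.

In this case we call $\pi$ and $G_\pi$ *admissible*.

Condition (i) is adjacency faithfulness for interactions in place of edges. Condition (ii) says that conditioning on a later variable cannot erase an interaction among earlier ones. The interactions now play the role of the skeleton.

**Lemma 1.** *If $\pi$ is admissible, then $\mathcal A_\pi$ is the set of all associations.*

Our first theorem shows that interaction faithfulness does not have to be postulated.

**Theorem 1.** *Fix any DAG $G$ of in-degree at most $d$ and any mechanisms. For Lebesgue-almost every $t\in(0,1)^V$, every topological order of $G$ is admissible for $P_t$, and (i) and (ii) hold for tests of all sizes. In particular, $\mathcal A^*$ is the set of associations, and $\mathcal A^*\subseteq\mathcal A_\pi$ for every order $\pi$.*

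All proofs are in Supplementary Material S.2. The idea is that a test which vanishes at a generic $t$ vanishes for all $t$, so we may switch mechanisms off. Switching off the last node of $T$ gives (ii). Switching off all mechanisms but one gives (i).

By Theorem 1, the true order has the fewest interactions. It need not have the fewest edges.

**Example 3.** Let $X$ and $Z$ be fair signs, and let $Y$ be a noisy copy of $XZ$. Before noise is added, $W$ copies either $XZ$ or $Y$, each with probability $1/2$. At almost all noise levels the true graph, which has five edges, is SGS-minimal and 2-adjacency faithful. Yet $P$ is Markov to a graph with four edges.

We verify this in Supplementary Material S.1. It refutes the conjecture of Marx et al. (2021, Section 3.3) that 2-adjacency faithfulness together with SGS-minimality implies frugality.

## 5 ORIENTATION

It remains to decide which node of each interaction is the effect. We build an order from the back.

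**Definition 4 (Removal Rule).** A set $S\subseteq V$ is *closed* if, for every vanishing small test $(u,A,T)$ with $A\subseteq S$, the test $(u,A,T\cap S)$ vanishes too. Let $v\in S$ and $M\subseteq S\setminus v$ with $|M|\le d$. The pair $(v,M)$ is *removable from $S$* if the following conditions hold.

- (R1) The test $(v,A,v\cup M\cup B)$ vanishes whenever $B\subseteq S\setminus(M\cup v)$, $|B|\le d$ and $A$ meets $B$.
- (R2) The test $(v,A,v\cup M)$ vanishes whenever $A$ is not an association.
- (R3) The set $S\setminus v$ is closed.

> **Algorithm 1: Discovery by Removal**
>
> **Input:** the values of the small tests, and a protected set $U$ (empty by default).
>
> 1. Set $S\leftarrow V$.
> 2. While some pair $(v,M)$ with $v\notin U$ is removable from $S$, choose any such $v$ and an inclusion-minimal such $M$. Record $M_v=M$ and delete $v$ from $S$.
> 3. Return $S$, the sets $M_v$, and the reverse of the order of removal.

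The algorithm may remove a node that is not a sink of the true graph. The next theorem shows that it never has to revise such a choice.

**Theorem 2.** *Let $P$ be strictly positive, with at least one admissible order.*

1. *For $U=\emptyset$, every run ends with $S=\emptyset$ and returns an admissible order $\pi$ together with the parent sets of $G_\pi$. Every admissible order is returned by some run.*
2. *For any $U$, every run ends with the same set $\mathrm{cl}(U)$. Among all prefixes of admissible orders that contain $U$, it is the smallest.*
3. *A set $M$ is the parent set of $v$ in some admissible DAG if and only if $M$ is inclusion-minimal among the sets $M'$ for which $(v,M')$ is removable from $\mathrm{cl}(M\cup v)$.*

*A run uses $O(n^{2d+1})$ tests and $O(n^{2d+3})$ time.*

There can be exponentially many admissible DAGs, with different skeletons. Nevertheless, we can list all possible parent sets, and hence all edges shared by these DAGs, in polynomial time. In the setting of Theorem 1, the shared edges are true edges and $\mathrm{cl}(U)\subseteq\mathrm{An}(U)$.

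### 5.1 What Remains Ambiguous

Let $\mathcal A$ be any family of nonempty subsets of $V$. We write $\mathcal M(\mathcal A,\pi)$ for the set of strictly positive distributions with $\mathcal A_\pi\subseteq\mathcal A$. We write $G(\mathcal A,\pi)$ for the DAG that directs each member of $\mathcal A$ into its last node. The model is parametrized by the components $k^A_{v,\Pi(v)}$, where $A\in\mathcal A$ has last node $v$. These range over an open convex set of dimension $\sum_{A\in\mathcal A}\prod_{u\in A}(q_u-1)$.

**Theorem 3.** *Let $G(\mathcal A,\pi)$ have in-degree at most $d$. For almost every $P\in\mathcal M(\mathcal A,\pi)$, an order $\pi'$ is admissible if and only if $\mathcal M(\mathcal A,\pi')=\mathcal M(\mathcal A,\pi)$ and $G(\mathcal A,\pi')$ has in-degree at most $d$.*

For generic coefficients, the algorithm thus retains only orders that define the same statistical model as the true one. In particular, it loses nothing in the classical case.

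**Corollary 1.** *For almost all probability tables on $G$, the admissible DAGs are exactly the DAGs that are Markov equivalent to $G$.*

For binary variables, equality of models has a combinatorial description. Suppose that $v$ immediately follows $u$, and let $R$ be the set of predecessors of $u$. Put

$$\mathcal A_u=\{B\subseteq R:B\cup u\in\mathcal A\},$$

and define $\mathcal A_v$ and $\mathcal A_{uv}$ in the same way, with $B\cup v$ and $B\cup\{u,v\}$. The subsets of $R$ form a group under symmetric difference, which we write as $+$.

**Theorem 4.** *For binary variables, $\mathcal M(\mathcal A,\pi)=\mathcal M(\mathcal A,\pi')$ if and only if $\pi$ can be turned into $\pi'$ by swaps of consecutive nodes $u,v$, each of one of the following types.*

1. *No edge: $\mathcal A_{uv}=\emptyset$.*
2. *Xor rotation: $\mathcal A_u=\mathcal A_v=\emptyset$.*
3. *Covered reversal: $\mathcal A_u$ and $\mathcal A_v$ are cosets of the same subgroup, and $\mathcal A_{uv}=\mathcal A_u+\mathcal A_v$.*

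An ordinary covered edge reversal is the third move, with all three families equal to the power set of $\mathrm{Pa}(u)$. The second move changes the skeleton.

If each mechanism is a fair coin, a constant or a parity, then each node carries at most one coefficient. Generic noise levels are then generic coefficients, and Theorems 3 and 4 apply. In Example 1 with fair parents, xor rotations allow any of the three nodes to be the collider. If $X$ is biased, only $Y$ and $Z$ remain. In Example 2, the interactions are $\{X\}$, $\{X,Z\}$ and $\{X,Y,Z\}$. No move applies to the order $X,Z,Y$, so the true triangle is the only admissible DAG.

## 6 IMPLEMENTATION FROM SAMPLES

From a sample we obtain estimates $\hat D$ with $|\hat D-D|\le\eta$ on all small tests. Since the mechanisms are arbitrary, a nonzero test can be far smaller than $\eta$. We therefore use a ladder of thresholds $\tau_j=(3K)^j\eta$, with a parameter $K\ge1$, and modify the definitions as follows.

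- A set $A$ counts as an association if $\hat D(u,A,T)>\tau_0$ for all small tests $(u,A,T)$.
- A set $S$ is closed if $\hat D(u,A,T)\le\tau_1$ and $A\subseteq S$ imply $\hat D(u,A,T\cap S)\le\tau_{1+|T\setminus S|}$.
- In (R1) and (R2), a test counts as vanishing if $\hat D\le\tau_{d+1}$.

For $\eta=0$, this is the exact algorithm. The threshold of a test grows only when one of its own nodes is removed, so errors do not multiply over the $n$ rounds.

**Theorem 5.** *Fix $d$ and $q$, and let $\sigma,\varepsilon,\delta\in(0,1)$. Take any DAG of in-degree at most $d$ and any mechanisms. Then draw the $t_v$ independently from densities on $[0,1]$ bounded by $1/\sigma$. With time and sample size polynomial in $n$, $1/\sigma$, $1/\varepsilon$ and $1/\delta$, the thresholded algorithm achieves the following with probability at least $1-\delta$.*

1. *Every estimated association is a true interaction, and every $A$ with $\|g_v^A\|_\infty\ge\varepsilon$ for some $v$ is found.*
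2. *For $U=\emptyset$, every run removes all nodes. It yields a Bayesian network $Q$ of in-degree at most $d$ that contains only true interactions and satisfies $\mathrm{KL}(P_t\,\|\,Q)\le\varepsilon$.*
3. *For every $U$, the set left by a run is contained in $\mathrm{An}(U)$. The true pair $(v,\mathrm{Pa}(v))$ is removable from the set left for $U=\mathrm{Fa}(v)$.*

The last item says that all reported ancestors are true ancestors and that no true parent set is ruled out. The out-degree is unrestricted, and no form of strong faithfulness (Uhler et al., 2013) is assumed. The degree of the polynomial in our proof grows exponentially with $d$, and we make no claim that the bound is practical.

## 7 CONCLUSION

One generic noise level per node suffices for discrete causal discovery with arbitrary mechanisms. It makes the interactions identifiable, and for bounded in-degree it allows sound and complete orientation in polynomial time. Random noise levels also give polynomial sample complexity.

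Our proofs use a known noise distribution and causal sufficiency. The optimality in Theorem 3 concerns generic coefficients, while for special mechanisms completeness is relative to Definition 3. Unknown noise distributions and hidden variables remain open.

## SUPPLEMENTARY MATERIAL

### S.1 Example 3 in Detail

Here $g_Y=xyz$ and $g_W=w(xz+y)/2$. The true interactions are $\{X,Y,Z\}$, $\{X,Z,W\}$ and $\{Y,W\}$. By Theorem 1, at almost all noise levels no test of these sets vanishes. So any two nodes of such a set are dependent given its remaining node, if there is one, and any further nodes. In the terminology of Marx et al., the two triples are 2-associations and the pair is a 1-association.

The distribution is invariant under $(x,z)\mapsto(-x,-z)$. Hence $X\perp(Y,W)$ and $Z\perp(Y,W)$, and we also have $X\perp Z$. Both triples are therefore pairwise independent, so they are strict 2-associations. Each of the five edges lies in one of the three sets, and each set lies in a family. Thus 2-adjacency faithfulness holds. The graph is SGS-minimal, since $P$ is positive and every mechanism depends on all its parents.

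In the order $Y,W,X,Z$, the node $X$ needs no parent. So $P$ is Markov to the DAG that consists of $Y\to W$ and the three edges into $Z$. The true graph is not frugal.

### S.2 Proofs

#### Generic noise

**Proof of Lemma 1.** By (i), every member of $\mathcal A_\pi$ is an association. Let $A\notin\mathcal A_\pi$ with $1\le|A|\le d+1$, and let $v$ be its last node. The test $(v,A,A\cup\mathrm{Pa}(v))$ is small, and it vanishes by (1). ∎

**Lemma 2.** *Consider the family $P_t$, a topological order of $G$, and a test $(u,A,T)$.*

*(a) Suppose that the last node $w$ of $T$ is not in $A$. Then $k_{u,T\setminus w}$ does not depend on $t_w$, and it equals the value of $k_{u,T}$ at $t_w=0$.*

*(b) Let $v\in A\subseteq\mathrm{Fa}(v)$ and $J=T\cup\mathrm{Fa}(v)$. Set $t_v=s$, and $t_j=0$ for $j\in J\setminus v$. Then $p_T$ does not depend on the other coordinates of $t$, it equals $1$ at $s=0$, and $k^A_{u,T}=s\,g_v^A+O(s^2)$.*

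**Proof.** (a) The node $w$ has no descendant in $T\setminus w$, so $p_{T\setminus w}$ does not involve $t_w$. At $t_w=0$, the variable $X_w$ is independent of $X_{T\setminus w}$.

(b) The nodes of $J\setminus v$ are independent uniform draws, and they include all parents of $v$. Hence $p_J=1+sg_v$ and $p_T=1+s\bar g$, where $\bar g$ is the average of $g_v$ over the coordinates outside $T$. It follows that

$$k_{u,T}=\frac{1+s\bar g}{1+sE_u\bar g}=1+s(1-E_u)\bar g+O(s^2).$$

Since $u\in A\subseteq T$, the $A$-component of $(1-E_u)\bar g$ is $g_v^A$. ∎

Given a positive $P$ and an order $\pi$, regard the conditional distributions of $P$ as mechanisms on $G_\pi$. Adding noise as in Section 2.1 gives positive laws $P^s$ for $s\in[0,1]^V$, with $P^{(1,\dots,1)}=P$. We call $P$ *stable for $\pi$* if every test that vanishes for $P$ vanishes for every $P^s$.

Stability implies (i) and (ii) for tests of all sizes. Indeed, Lemma 2(a) gives (ii). If a test of some $A\in\mathcal A_\pi$ with last node $v$ vanished, Lemma 2(b) would give $k^A_{v,\Pi(v)}=0$, a contradiction. This gives (i).

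**Proof of Theorem 1.** Each of the finitely many numbers $k^A_{u,T}(x)$ is a rational function of $t$ without poles on $[0,1)^V$. Such a function either vanishes identically or vanishes only on a null set. Choose $t$ outside all these null sets. Then a test that vanishes at $t$ vanishes on all of $[0,1)^V$.

For a topological order, $(P_t)^s$ is the member of the original family with parameters $s_vt_v$. So $P_t$ is stable, and (i) and (ii) hold for tests of all sizes. Lemma 1 identifies $\mathcal A^*$ with the associations. Finally, no test of a true interaction vanishes, so $\mathcal A^*\subseteq\mathcal A_\pi$ for every $\pi$. ∎

#### Correctness of the removal rule

We analyze the thresholded algorithm, which includes the exact one as the case $\eta=0$. Call an order $\pi$ *$K$-admissible* if $G_\pi$ has in-degree at most $d$ and every small test $(u,A,T)$ satisfies

$$D(v,A,\mathrm{Fa}(v))\le K\,D(u,A,T)\quad\text{if }v\in A\subseteq\mathrm{Fa}(v),\tag{2}$$

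$$D(u,A,T\setminus w)\le K\,D(u,A,T)\quad\text{if $w$ is last in $T$ and }w\notin A.\tag{3}$$

As there are finitely many tests and orders, all admissible orders are $K$-admissible for some common $K\ge1$. In Lemmas 3 and 4, $\pi$ is a $K$-admissible order, and parents refer to $G_\pi$. Every set $S$ met during a run is closed, because $V$ is closed and (R3) holds at each step.

**Lemma 3.** *If $S$ is closed and $w$ is its last node in $\pi$, then $(w,\mathrm{Pa}(w)\cap S)$ is removable from $S$.*

**Proof.** Put $M=\mathrm{Pa}(w)\cap S$.

For (R1), take $A$ and $B$ as in that condition. The nodes of $B$ precede $w$ and are not parents of $w$. With $T=\mathrm{Fa}(w)\cup B$, the test $(w,A,T)$ is small and vanishes by (1). Its estimate is thus at most $\tau_1$. We have $T\cap S=w\cup M\cup B$ and $|T\setminus S|\le d$, so closedness gives $\hat D(w,A,T\cap S)\le\tau_{d+1}$.

For (R2), suppose that $w\in A\subseteq w\cup M$ and that $A$ does not count as an association. Then some small test of $A$ has value at most $2\eta$. By (2), $\hat D(w,A,\mathrm{Fa}(w))\le2K\eta+\eta\le\tau_1$. Closedness gives $\hat D(w,A,w\cup M)\le\tau_{d+1}$.

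For (R3), let $\hat D(u,A,T)\le\tau_1$ with $A\subseteq S\setminus w$. If $w\notin T$, the required bound is the one for $S$. Otherwise $w$ is the last node of $T\cap S$. With $j=1+|T\setminus S|$, closedness of $S$ and (3) give

$$\hat D\bigl(u,A,(T\cap S)\setminus w\bigr)\le K(\tau_j+\eta)+\eta\le\tau_{j+1}.$$

This is the required bound. ∎

The next lemma shows that small tests certify the global Markov property. Let $\kappa\in(0,1]$ be a lower bound on all $k_{u,T}$ with $|T|\le L$. Put $\rho=\tau_{2d+2}$ and $\xi=2^L\rho/\kappa$. We write $H$ for entropy and $I$ for mutual information under $P$.

**Lemma 4.** *For any sequence of removals $(v,M_v)$ that exhausts $V$, whether or not the sets $M_v$ are minimal,*

$$\mathrm{KL}\Bigl(P\,\Big\|\,\prod_vP(x_v\mid x_{M_v})\Bigr)\le(2d+1)\,n\,\xi .$$

**Proof.** We first show that, for disjoint $u,B,C$ with at most $L$ nodes in total,

$$D(u,A,u\cup B\cup C)\le\rho\text{ for all $A$ meeting }B\quad\Longrightarrow\quad I(u;B\mid C)\le\xi.\tag{4}$$

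Let $k=k_{u,u\cup B\cup C}$, and let $k^\circ$ be its uniform average over $x_B$. Then $k^\circ\ge\kappa$ and $|k-k^\circ|\le2^L\rho$. Moreover, $k^\circ$ is a conditional density for $x_u$ that depends only on $x_C$. Gibbs' inequality gives $I(u;B\mid C)\le\mathbb E_P\log(k/k^\circ)\le\xi$, which proves (4).

Now consider one removal $(v,M)$ from $S$, and let $S'=S\setminus v$. For $c\in S$, put $C_c=\mathrm{Pa}(c)\cap S'$. Let $M_{\le c}=M\cap\Pi(c)$ and $M_{<c}=M_{\le c}\setminus c$. We need two bounds.

*(a) If $c\in S'$, then $I(c;M_{<c}\mid C_c)\le\xi$.*

Let $B=M_{<c}\setminus\mathrm{Pa}(c)$. By (1), the small test $(c,A,\mathrm{Fa}(c)\cup B)$ vanishes whenever $A$ meets $B$. Since $S'$ is closed, $D(c,A,c\cup C_c\cup B)\le\tau_{d+1}+\eta\le\rho$ for all such $A\subseteq S'$. Now apply (4).

*(b) Suppose that $c\in S$ equals or follows $v$ in $\pi$. If $B\subseteq S'\cap\Pi(c)$ and $|B|\le d$, then $I(v;B\mid M_{\le c})\le\xi$.*

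We may assume that $B$ is disjoint from $M$, because $B\cap M\subseteq M_{\le c}$. Let $A\subseteq v\cup M_{\le c}\cup B$ contain $v$ and meet $B$. By (R1), $D(v,A,v\cup M\cup B)\le\tau_{d+2}$. Delete the nodes of $M$ that follow $c$, starting with the last. By (3), the final value is at most $K^d\tau_{d+2}\le\rho$. Now apply (4).

Define the potential

$$\Phi(S)=\sum_{c\in S}H(c\mid\mathrm{Pa}(c)\cap S).$$

Then $\Phi(V)=H(V)$ and $\Phi(\emptyset)=0$. Summing over the children $c\in S'$ of $v$, we have

$$\Phi(S)-\Phi(S')=H(v\mid C_v)-\sum_c\bigl[H(c\mid C_c)-H(c\mid C_c,v)\bigr].$$

By (b) with $c=v$ and $B=C_v$,

$$H(v\mid C_v)\ge H(v\mid C_v,M_{\le v})\ge H(v\mid M_{\le v})-\xi .$$

For a child $c$, the set $c\cup C_c$ has at most $d$ nodes, since the parent $v$ is not in $C_c$. Using (a), and then (b) with $B=c\cup C_c$, we obtain

$$\begin{aligned}
H(c\mid C_c)-H(c\mid C_c,v)&\le H(c\mid C_c,M_{<c})-H(c\mid C_c,M_{<c},v)+\xi\\
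&=H(v\mid C_c,M_{<c})-H(v\mid c,C_c,M_{<c})+\xi\\
&\le H(v\mid M_{<c})-H(v\mid M_{\le c})+2\xi .
\end{aligned}$$

The differences $H(v\mid M_{<c})-H(v\mid M_{\le c})$ are nonnegative. Summed over all $c\in S'$ that follow $v$, they telescope to $H(v\mid M_{\le v})-H(v\mid M)$. Hence, if $v$ has $e_v$ children in $G_\pi$,

$$\Phi(S)-\Phi(S')\ge H(v\mid M)-(1+2e_v)\xi .$$

Since $\sum_ve_v\le dn$, summing over all removals gives $\sum_vH(v\mid M_v)-H(V)\le(2d+1)n\xi$. The left side is the stated divergence. ∎

**Proof of Theorem 2.** Here $\eta=\xi=0$.

*Part 1.* By Lemma 3, any sequence of removals can be continued until $S=\emptyset$. By Lemma 4, $P$ then factorizes according to the sets used. So whenever $(v,M)$ is removable from a set $S$ reached by a run,

$$k_{v,S}=k_{v,v\cup M}.\tag{5}$$

Thus $M$ contains the set $M^\circ$ of nodes other than $v$ on which $k_{v,S}$ depends. The pair $(v,M^\circ)$ is removable too, because $k_{v,T}=k_{v,S}$ for all $T$ with $v\cup M^\circ\subseteq T\subseteq S$. So $M^\circ$ is the unique minimal choice, and the algorithm records the parent sets of $G_\pi$ for the returned order $\pi$. These have at most $d$ elements.

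Condition (i) follows from (5) and (R2). For (ii), let $w\notin A$ be the last node of $T$. The set of predecessors of $w$ is closed by (R3). It contains $A$, and its intersection with $T$ is $T\setminus w$. Hence $\pi$ is admissible. Conversely, Lemma 3 allows a run to follow any admissible order from the back.

*Part 2.* Let a run end with $S\supseteq U$. If we drop the protection, the run can be completed, so $S$ is a prefix of an admissible order. Let $S_0\supseteq U$ be a prefix of any admissible order $\pi$. If $S\not\subseteq S_0$, then the last node of $S$ in $\pi$ lies outside $S_0$, and hence outside $U$. It is removable by Lemma 3, although the run has ended. So $S\subseteq S_0$.

*Part 3.* If $(v,M)$ is removable from $\mathrm{cl}(M\cup v)$ and $M$ is minimal, remove this pair and complete the run. Part 1 gives the required DAG. Conversely, let $M$ be the parent set of $v$ for an admissible order $\pi$. By part 2, $S=\mathrm{cl}(M\cup v)$ satisfies $\mathrm{Fa}(v)\subseteq S\subseteq\Pi(v)$. By Lemma 3, $(v,M)$ is removable from $S$, and $M=M^\circ$ by (1).

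*Running time.* There are $O(n^{2d+1})$ small tests. In each of at most $n$ rounds, we try at most $n$ nodes. For one node, checking (R3) takes $O(n^{2d+1})$ steps, and checking (R1) and (R2) for all $M$ takes $O(n^{2d})$ steps. ∎

#### The remaining ambiguity

**Proof of Theorem 3.** Each $k^A_{u,T}(x)$ is a rational function of the parameters of $\mathcal M(\mathcal A,\pi)$. So for almost every $P$, every test that vanishes at $P$ vanishes on the whole model. Fix such a $P$. In particular, $\mathcal A_\pi=\mathcal A$.

Suppose that $\mathcal M(\mathcal A,\pi')=\mathcal M(\mathcal A,\pi)$. Adding noise along $\pi'$ only rescales the components of the conditional densities, so it does not leave this model. Hence $P$ is stable for $\pi'$. Given the bound on the in-degree, $\pi'$ is admissible. In particular, $\pi$ is admissible.

Conversely, let $\pi'$ be admissible. Lemma 1 gives $\mathcal A_{\pi'}=\mathcal A$, so $G(\mathcal A,\pi')=G_{\pi'}$ has in-degree at most $d$. The tests whose vanishing defines $\mathcal M(\mathcal A,\pi')$ vanish at $P$, and therefore $\mathcal M(\mathcal A,\pi)\subseteq\mathcal M(\mathcal A,\pi')$.

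In parameters, this inclusion is a continuous injection between open sets of the same dimension. Its image is open by invariance of domain. The rational equations that define $\mathcal M(\mathcal A,\pi)$ thus hold on a nonempty open subset of $\mathcal M(\mathcal A,\pi')$, and hence on all of it. ∎

**Proof of Corollary 1.** Let $\pi$ be a topological order of $G$, and let $\mathcal A=\{A:v\in A\subseteq\mathrm{Fa}(v)\text{ for some }v\}$. Then $\mathcal M(\mathcal A,\pi)$ consists of all positive distributions that are Markov to $G$. Take $P$ as in the previous proof. We may also take it faithful to $G$, since almost all tables are (Meek, 1995).

Let $G'$ be Markov equivalent to $G$, with topological order $\pi'$. Faithfulness gives $G_{\pi'}=G'$. Adding noise along $\pi'$ preserves the Markov property, so $P$ is stable for $\pi'$. Markov equivalent DAGs are connected by covered edge reversals (Chickering, 1995), and such a reversal exchanges the in-degrees of two nodes. So $G'$ has in-degree at most $d$ and is admissible.

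Conversely, let $\pi'$ be admissible and $G'=G_{\pi'}=G(\mathcal A,\pi')$. Every pair that is adjacent in $G$ belongs to $\mathcal A$, so it is adjacent in $G'$. Suppose that $u\to v$ in $G'$ although $u$ and $v$ are not adjacent in $G$. This edge comes from a member of $\mathcal A$ whose last node in $\pi'$ is $v$. That member contains $u$, $v$ and a common child $c$ of the two in $G$.

Choose small nonzero functions $\phi_j(x_j)$ with uniform mean zero. Since $\{u,c\},\{c,v\}\in\mathcal A$, the density $(1+\phi_u\phi_c)(1+\phi_c\phi_v)$ lies in $\mathcal M(\mathcal A,\pi')$. Under it, $u$ and $v$ are dependent given every set that omits $c$. But in $G$ they are separated by the parents of the later one, which omit $c$. This contradicts the equality of models in Theorem 3.

So the skeletons agree. As $P$ is Markov to $G'$ and faithful to $G$, every separation in $G'$ holds in $G$. The middle node of an unshielded triple is a collider exactly if it is absent from a set that separates the endpoints. Hence the unshielded colliders agree as well. ∎

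**Proof of Theorem 4.** We first reduce the claim to a single swap. Take $d=n-1$ and a generic $P\in\mathcal M(\mathcal A,\pi)$. By Theorem 3, the admissible orders are exactly those with the same model as $\pi$.

Let $\pi$ and $\pi'$ be admissible and agree after position $j$, and let $w$ be the $j$-th node of $\pi'$. Move $w$ to the right in $\pi$, one position at a time, until it reaches position $j$. Each intermediate order is produced by a run: follow $\pi$ from the back for some steps, then remove $w$, and then follow $\pi$ again. Lemma 3 permits the removal of $w$, which is the last remaining node in $\pi'$. Applied to $\pi$, it permits all other removals. So the intermediate orders are admissible by Theorem 2. By induction on $j$, any two orders with the same model are connected by swaps that preserve the model.

It remains to characterize these swaps. Swapping $u$ and $v$ affects only the set of possible conditional laws of $(X_u,X_v)$ given $X_R$. In the two orders, these laws have densities

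$$(1+x_uf)(1+x_vg+x_ux_vh)\qquad\text{and}\qquad(1+x_vg')(1+x_uf'+x_ux_vh').$$

Here $f$ and $f'$ lie in the span of the $\chi_B$ with $B\in\mathcal A_u$. Likewise, $g$ and $g'$ correspond to $\mathcal A_v$, and $h$ and $h'$ to $\mathcal A_{uv}$. All factors are positive.

*Sufficiency.* For the first two types, the two expressions have the same form. For the third, write $\mathcal A_u=B+\mathcal W$ and $\mathcal A_v=C+\mathcal W$ for a subgroup $\mathcal W$. The span of $\{\chi_N:N\in\mathcal W\}$ is closed under multiplication, so it consists of all functions of these monomials. Substitute $y_u=x_u\chi_B$ and $y_v=x_v\chi_C$. Both expressions then range over all positive laws of $(y_u,y_v)$ that depend on $x_R$ only through these monomials.

*Necessity.* Equating the two densities and comparing coefficients gives $g'=g+fh$, $f=f'+g'h'$ and $h+fg=h'+f'g'$. Consequently,

$$h'\,(1-g'^2)=h\,(1-f^2).$$

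Suppose that the two families of laws are equal and that $\mathcal A_{uv}\neq\emptyset$. For $C\in\mathcal A_{uv}$ and small $\alpha,\beta>0$, take $g=0$, $f=\alpha\sum_{B\in\mathcal A_u}\chi_B$ and $h=\beta\chi_C$. From $g'=fh$, and by symmetry,

$$\mathcal A_u+\mathcal A_{uv}\subseteq\mathcal A_v,\qquad\mathcal A_v+\mathcal A_{uv}\subseteq\mathcal A_u .$$

So either $\mathcal A_u$ and $\mathcal A_v$ are both empty, which is the second type, or both are nonempty.

Assume the latter. As $\beta\to0$, the function $h'/\beta$ tends to $\chi_C(1-f^2)$, which must therefore lie in the span that belongs to $\mathcal A_{uv}$. The function $f^2$ has a positive coefficient on every member of $\mathcal A_u+\mathcal A_u$. Hence $\mathcal A_u+\mathcal A_u+\mathcal A_{uv}\subseteq\mathcal A_{uv}$. The three inclusions give

$$|\mathcal A_u|\le|\mathcal A_u+\mathcal A_u|\le|\mathcal A_{uv}|\le|\mathcal A_v|\le|\mathcal A_u|,$$

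so equality holds throughout. Fix $B\in\mathcal A_u$ and put $\mathcal W=B+\mathcal A_u$. Then $\mathcal W\subseteq\mathcal W+\mathcal W=\mathcal A_u+\mathcal A_u$, and the sizes agree, so $\mathcal W$ is a subgroup. The set $\mathcal A_{uv}$ is invariant under $\mathcal W$ and has the same size, so it is a coset. Comparing sizes once more gives $\mathcal A_v=\mathcal A_u+\mathcal A_{uv}$. This is the third type. ∎

#### Finite samples

We use two classical inequalities (Borwein and Erdélyi, 1995, Chapter 5). Let $f$ be a real polynomial of degree at most $m$, and let $\|f\|$ be its maximum modulus on $[0,1]$.

- Markov's inequality gives $|f'(0)|\le2m^2\|f\|$.
- Remez's inequality gives $\|f\|\le(4/|\Omega|)^m\sup_\Omega|f|$ for every $\Omega\subseteq[0,1]$ of positive measure. Hence the set on which $|f|<(\lambda/4)^m\|f\|$ has measure at most $\lambda$.

**Lemma 5.** *In the setting of Theorem 5, let $\gamma=\sigma\delta/(3n)$. There is a $K$, polynomial in $n/(\sigma\delta)$ and independent of the graph and the mechanisms, such that the following holds with probability at least $1-2\delta/3$. All $t_v$ lie in $(0,1-\gamma]$, and every topological order of $G$ is $K$-admissible. Moreover, (2) holds with $\|g_v^A\|_\infty$ on its left side.*

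**Proof.** With probability at least $1-\delta/3$, all $t_v$ lie in $(0,1-\gamma]$. Whenever all coordinates of $t$ are at most $1-\gamma$, all nodes of $T$ are drawn uniformly with probability at least $\gamma^{|T|}$. In that case $\gamma^L\le p_T\le q^L$ for $|T|\le L$.

Put $m=q^L$. Fix a small test $(u,A,T)$ and a configuration $x$ of $A$. Let $\Delta(t)=\prod_yp_{T\setminus u}(y)$, where $y$ ranges over the configurations of $T\setminus u$, and put

$$N(t)=\Delta(t)\,k^A_{u,T}(x).$$

Every marginal density is affine in each $t_j$. So $N$ is a polynomial of degree at most $m$ in each $t_j$. If all coordinates are at most $1-\gamma$, then $\gamma^{Lm}\le\Delta\le q^{Lm}$.

Let $t'$ arise from $t$ by resetting at most $2L$ specified coordinates to fixed values in $[0,1]$. Reset them one at a time, and at each step apply Remez's inequality conditionally on all other coordinates. For $\lambda\in(0,1)$, this shows that

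$$|N(t')|\le(4/\lambda)^{2Lm}\,|N(t)|\tag{6}$$

except with probability at most $2L\lambda/\sigma$. We use two kinds of reset.

For (3), reset $t_w$ to $0$. Lemma 2(a) gives

$$|k^A_{u,T\setminus w}(x)|=|N(t')|/\Delta(t')\le\gamma^{-Lm}|N(t')|.$$

For (2), use the reset in Lemma 2(b), which involves at most $L+d\le2L$ coordinates. Then $N(t')$ is a polynomial in $s$ alone, and its derivative at $0$ is $g_v^A(x)$. By Markov's inequality, there is an $s\in[0,1]$, not depending on $t$, for which

$$|g_v^A(x)|\le2m^2|N(t')|.$$

Also $D(v,A,\mathrm{Fa}(v))=t_v\|g_v^A\|_\infty\le\|g_v^A\|_\infty$.

Since $|N(t)|\le q^{Lm}D(u,A,T)$, both claims follow from (6) with

$$K=2m^2(q/\gamma)^{Lm}(4/\lambda)^{2Lm}.$$

There are at most $Cn^L$ choices of the test, of $x$, and of $v$ or $w$, where $C$ depends only on $d$ and $q$. These choices cover all topological orders at once. With $\lambda=\sigma\delta/(6LCn^L)$, the probability that any instance of (6) fails is at most $\delta/3$. ∎

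**Proof of Theorem 5.** Work on the event of Lemma 5. There, $\kappa=(\gamma/q)^L$ is a lower bound on $P_t(x_T)$ and on $k_{u,T}$ for $|T|\le L$. Choose $\eta$ such that

$$(2d+3)\,n\,\xi=\varepsilon,\qquad\text{where }\xi=2^L(3K)^{2d+2}\eta/\kappa .$$

Then $1/\eta$ is polynomially bounded, $\xi\le1/2$ and $2K\eta<\varepsilon$. By Hoeffding's inequality, $O(\kappa^{-2}\eta^{-2}\log(2n/\delta))$ samples give plug-in estimates with $\|\hat k^A_{u,T}-k^A_{u,T}\|_\infty\le\eta$ for all small tests, except with probability $\delta/3$. We put $\hat D=\|\hat k^A_{u,T}\|_\infty$.

*Part 1.* If $A\notin\mathcal A^*$, the test in the proof of Lemma 1 vanishes. Its estimate is at most $\eta$, so $A$ is rejected. If $\|g_v^A\|_\infty\ge\varepsilon$, then by Lemma 5 every small test of $A$ has value at least $\varepsilon/K>2\eta$, so $A$ is accepted.

*Part 2.* By Lemma 3, every run removes all nodes. Define $Q$ by the conditional densities

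$$\tilde k_v=1+\sum_A\hat k^A_{v,v\cup M_v},$$

where the sum runs over the estimated associations with $v\in A\subseteq v\cup M_v$. These are true interactions by part 1, and $E_v\tilde k_v=1$.

Each retained component has error at most $\eta$. By (R2), each omitted component has norm at most $\tau_{d+1}+\eta\le\rho$. Hence $|\tilde k_v-k_{v,v\cup M_v}|\le2^L\rho=\kappa\xi$. It follows that $\tilde k_v\ge\kappa/2$, so $Q$ is a Bayesian network, and that $\log(k_{v,v\cup M_v}/\tilde k_v)\le2\xi$. Together with Lemma 4,

$$\mathrm{KL}(P_t\,\|\,Q)\le(2d+1)n\xi+2n\xi=\varepsilon .$$

*Part 3.* Choose a topological order in which $\mathrm{An}(U)$ is a prefix, and let a run end with $S$. If $S\not\subseteq\mathrm{An}(U)$, the last node of $S$ lies outside $U$ and is removable by Lemma 3, a contradiction. For $U=\mathrm{Fa}(v)$, we obtain $\mathrm{Fa}(v)\subseteq S\subseteq\mathrm{An}(v)$. So $v$ is the last node of $S$, and $(v,\mathrm{Pa}(v))$ is removable by Lemma 3. ∎
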